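# The Adaptive Feature Program without Early Stopping: Rebound and Freezing of the Learned Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the adaptive feature program of Li and Lin, the feature error measure (FEM) is known to decrease up to a stopping time. We ask what becomes of the learned feature if training is never stopped, and we answer this for the single-index sequence model in fixed dimension. With the original exponential feature weights, the risk diverges but the learned direction converges almost surely. The excess FEM rises again like $(\log t/n)^2$, with a chi-squared limit law, and then freezes at the level $n^{-2/3}$. This order is exact for the supremum over time and cannot be improved for the limit. With polynomial weights there is no such loss: the excess FEM is $O_{\mathbb P}(1/n)$ uniformly over all later times.

## 1 Introduction

A trained model provides both a predictor and a representation. Training on noisy data for too long spoils the predictor. It is less clear whether it spoils the representation, which could still be reused with a new output layer.

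The adaptive feature program of Li and Lin [1] makes this question precise, because its feature error measure scores a feature map separately from the predictor trained with it. Li and Lin prove for several models that this measure decreases during a finite window of noisy training. We study the time after that window.

### 1.1 Directional Adaptive Features

Let $x\sim N(0,I_d)$ and $f^*(x)=g^*(\langle w_*,x\rangle)$, where $w_*\in\mathbb S^{d-1}$ and $g^*=\sum_r g_r^*H_r$ in the normalized Hermite basis. In the sequence model we observe
$$z_{\mathbf m}=\langle f^*,H_{\mathbf m}\rangle+\varepsilon_{\mathbf m},\qquad \varepsilon_{\mathbf m}\overset{\text{i.i.d.}}{\sim}N(0,1/n),\qquad \mathbf m\in\mathbb N^d .$$
The feature map of [1, Section 2.2] is $\Phi_w(x)=(\lambda_r^{1/2}H_r(\langle w,x\rangle))_{r\ge0}$, and the predictor is $f=\langle\beta,\Phi_w\rangle$. Both parameters follow the gradient flow of $\bar{\mathcal L}_n=\frac12\sum_{\mathbf m}(f_{\mathbf m}-z_{\mathbf m})^2$, differentiated term by term:
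$$\dot\beta=-\nabla_\beta\bar{\mathcal L}_n,\quad \beta(0)=0,\qquad \dot w=-\nabla_w^{\mathbb S^{d-1}}\bar{\mathcal L}_n,\quad w(0)\sim\mathrm{Unif}(\mathbb S^{d-1}).\tag{1}$$

### 1.2 Feature Error Measure

For decreasing weights, the optimally tuned FEM of [1] at noise level $1/n$ is
$$\mathcal E^*(w)=\min_{J\ge0}\Big\{\frac Jn+\sum_{r<J}\big(1-\langle w,w_*\rangle^{2r}\big)(g_r^*)^2+\sum_{r\ge J}(g_r^*)^2\Big\}.\tag{2}$$
This is the risk of the best truncation estimator that uses $\Phi_w$ on fresh data. We study the *excess FEM* $\Delta(w)=\mathcal E^*(w)-\mathcal E^*(w_*)$.

### 1.3 Goal of the Paper

Our goal is to control $\Delta(w(t))$ over an infinite time horizon. The flow (1) fits higher and higher Hermite degrees. Once $R$ degrees are fitted, the loss as a function of $w$ has random fluctuations of size $\sqrt R/n$. For $R\gg n^2$ these exceed the whole signal, so the decrease of the loss no longer confines $w$ near $\pm w_*$. We show that the direction nevertheless stays close, and we determine how close.

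### 1.4 Notation

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when both directions hold. We write $X_n\asymp_{\mathbb P}a_n$ if $X_n/a_n$ and $a_n/X_n$ are both $O_{\mathbb P}(1)$. We put $T_n=\log^2n$ and $I_*=\sum_r r(g_r^*)^2$. The predictor at time $t$ is $f_t$.

## 2 Training without Early Stopping

All results use the following assumption. The information exponent of $g^*$ is arbitrary.

**Assumption 1.** The dimension $d\ge2$ and the nonconstant link $g^*$ are fixed, and $|g_r^*|\lesssim(1+r)^{-(\alpha+1)/2}$ for some $\alpha>1$.

### 2.1 Exponential Weights

We first take the weights of [1], $\lambda_r=e^{-\gamma r}$ with $\gamma>0$. The proofs are in Appendix B.

**Theorem 2.1 (Freezing).** For every $n\ge1$, almost surely $w(t)$ converges to a limit $w_\infty$. For every $\kappa>0$, as $t\to\infty$,
$$\|w(t)-w_\infty\|=O\big((\log t)^{-1/2+\kappa}\big),\qquad \|f_t-f^*\|_{L^2}^2=(1+o(1))\frac{\log t}{\gamma n}.$$

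**Theorem 2.2 (Rebound).** The following hold as $n\to\infty$.

(a) If $R_n$ is deterministic and $\sqrt n\log^2n\ll R_n\ll n^{2/3}$, then
$$2I_*\,\frac{n^2}{R_n^2}\,\Delta\big(w(e^{\gamma R_n})\big)\ \Longrightarrow\ \chi^2_{d-1}.$$

(b) $\displaystyle\sup_{t\ge T_n}\Delta(w(t))\asymp_{\mathbb P}n^{-2/3}$.

(c) For every $A>0$, $\liminf_n\mathbb P\big(\Delta(w_\infty)\ge An^{-2/3}\big)>0$.

Since $\mathcal E^*(w_*)\lesssim n^{-\alpha/(\alpha+1)}$ by (2), we obtain a bound on the full FEM.

**Corollary 2.3.** $\displaystyle\sup_{t\ge T_n}\mathcal E^*(w(t))=O_{\mathbb P}\big(n^{-\alpha/(\alpha+1)}+n^{-2/3}\big)$.

**Phases of Overtraining.** The natural clock is the number $R=\gamma^{-1}\log t$ of fitted degrees. Between $R\approx n^{1/2}$ and $R\approx n^{2/3}$, the direction tracks a single minimizer of the profile loss, which the noise pushes away from $w_*$. Beyond $R\approx n^{2/3}$, the curvature of the noise exceeds that of the signal. Many local minima appear, and they trap the direction on ever smaller scales.

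**Impact of the Smoothness.** For $\alpha\le2$, the learned feature keeps the nonparametric rate $n^{-\alpha/(\alpha+1)}$ forever. For $\alpha>2$, part (c) shows a permanent loss of rate. This includes linear links.

**Proof Idea.** At most times, $w$ is nearly critical for the profile loss. Moving between separated groups of near-critical points forces many slow coefficients to be refitted, which lowers the loss by a definite amount. This limits the number of moves. During a fast move, however, the slow coefficients lag behind and the flow does not follow the profile loss. We bound the length of such moves by chaining over the time scales $1/\lambda_r$. A quantitative Sard theorem controls what can be lost between moves.

### 2.2 Polynomial Weights

Changing the weights removes the loss of rate. The proof is in Appendix C.

**Theorem 2.4.** Let $\lambda_r=(1+r)^{-\gamma}$ with $\gamma>2$. Then, as $n\to\infty$,
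$$\sup_{t\ge T_n}\Delta(w(t))=O_{\mathbb P}(1/n).$$

**Pinning by Fitted Noise.** A coefficient fitted to the noise at an earlier direction pulls $w$ back to that direction. With polynomial weights, a fixed fraction of the fitted coefficients remember a fixed fraction of the past. Their pull takes over just when the signal becomes too weak to hold the parametric rate. With exponential weights, only boundedly many fitted coefficients have such a long memory.

**Comparison with the Literature.** The single-index guarantee of [1] allows growing $d$, but ends at a time of order $\log n$ when $d$ is fixed. Bietti et al. [2] train the direction and the link jointly, with finitely many features and a ridge penalty. Bietti, Bruna and Pillaud-Vivien [3] study the population flow.

The question closest to ours is that of Montanari and Urbani [4]. Their dynamical mean field theory predicts that wide two-layer networks unlearn their features when they overfit; see also the fast–slow analysis in [5]. In the model of [1], we prove that the feature is retained for all time and find the exact order of its degradation.

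The breakdown of profile estimators under many nuisance parameters is studied in [6], and the balance behind the exponent $2/3$ is that of cube-root asymptotics [7]. Those works concern maximizers of a criterion and do not control a training path. The idea that a transition between critical points costs a definite dissipation comes from singularly perturbed gradient flows [8].

## 3 Conclusion

In the single-index sequence model, the learned direction survives unlimited training. The decay of the feature weights decides the cost: the worst excess FEM has order $n^{-2/3}$ for exponential weights and at most $n^{-1}$ for polynomial weights.

**Future Directions.** Our rates are for fixed $d$ and for the sequence loss. Theorem 2.2(c) gives $\mathbb E\Delta(w_\infty)\gtrsim n^{-2/3}$, but we have not shown that $n^{2/3}\Delta(w_\infty)$ is bounded away from zero in probability. Its limit law, and the behavior for weights $\exp(-r^a)$ with $0<a<1$, also remain open.

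---

**Additional Notations.** Put $m=d-1$. Let $\theta(v)$ be the angle between $v$ and $w_*$, let $\rho=\cos\theta$, and let $\Pi_v$ project onto $v^\perp$. Derivatives are taken on the sphere. The *$N$-metric* is the spherical metric with distances multiplied by $\sqrt N$. For an index set $I$ we write $y_I=(y_r)_{r\in I}$.

We condition on $w(0)$. Replacing $(w_*,g^*)$ by $(-w_*,g^*(-\,\cdot))$ if necessary, we assume $\rho(w(0))>0$. Constants may depend on $d,g^*,\gamma,\kappa$ and $w(0)$.

## A Preliminaries

Define $\xi_r(v)=\sqrt n\sum_{|\mathbf m|=r}\binom r{\mathbf m}^{1/2}v^{\mathbf m}\varepsilon_{\mathbf m}$. These are independent centered Gaussian fields with covariance $\langle v,v'\rangle^r$. Put
$$a_r=\sqrt n\,g_r^*,\qquad y_r=a_r\rho^r+\xi_r,\qquad u_r=\sqrt{n\lambda_r}\,\beta_r .$$
The flow (1) becomes
$$\dot u_r=\lambda_r(y_r(w)-u_r),\qquad \dot w=\frac1n\sum_ru_r\nabla y_r(w).$$
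Hence
$$u_r(t)=\int_0^tc_r(t-s)\,y_r(w(s))\,ds,\qquad c_r(\tau)=\lambda_re^{-\lambda_r\tau}.\tag{A.1}$$

Lemma D.1 gives a finite random variable $\Xi$, whose law does not depend on $n$, such that $|\nabla^j\xi_r|\le\Xi(1+r)^{j/2}\sqrt{\log(2+r)}$ for $j\le2$. We write $\lesssim_\Xi$ when a constant also depends on $\Xi$. With $\bar a_r=|a_r|+\sqrt{\log(2+r)}$,
$$|\nabla^jy_r|\lesssim_\Xi(1+r)^{j/2}\bar a_r\quad(j\le2),\qquad |u_r(t)|\lesssim_\Xi\bar a_r\min(1,\lambda_rt).\tag{A.2}$$
For both families of weights, $\sum_r r\lambda_r\bar a_r^2<\infty$. Substituting (A.1) therefore gives an equation for $w$ with a bounded Lipschitz memory kernel, which has a unique global solution.

The decrease of the loss, multiplied by $n$, is $G(t)=\sum_r(u_ry_r(w)-u_r^2/2)$. It satisfies $G(0)=0$ and
$$\dot G=\frac1n\Big|\sum_ru_r\nabla y_r(w)\Big|^2+\sum_r\lambda_r(y_r(w)-u_r)^2.\tag{A.3}$$

Collecting all terms that contain noise in $e(t)$, we also write
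$$\dot w=A(t)\,\Pi_ww_*+e(t),\qquad A(t)=\sum_rr(g_r^*)^2\rho(w(t))^{r-1}\int_0^tc_r(t-s)\rho(w(s))^r\,ds .$$

**Lemma A.1.** There is $c_0>0$ with the following properties. As long as $\rho(w)\ge\rho(w(0))/2$, we have $A\ge0$, and $A(t)\ge2c_0$ for $t\ge1$. If $|e|\le\bar e$ on $[0,t]$ and $\bar e$ is small enough, this condition on $\rho$ holds on $[0,t]$, and $\theta(w(t))\lesssim e^{-c_0t}+\bar e$.

*Proof.* All terms of $A$ are nonnegative, and the first nonzero one is bounded below for $t\ge1$. The rest follows from $\dot\theta\le-A\sin\theta+\bar e$. ∎

**Lemma A.2.** We have $\Delta\le I_*\theta^2$. Moreover, $\Delta=(1+o(1))I_*\theta^2$ as $n\to\infty$ and $\theta\to0$.

*Proof.* Let $J$ attain the minimum in (2) at $w$. Then
$$\sum_{r<J}(1-\rho^{2r})(g_r^*)^2\le\Delta(w)\le\sum_r(1-\rho^{2r})(g_r^*)^2\le I_*\theta^2 .$$
In the stated limit $\mathcal E^*(w)\to0$, so $J$ eventually exceeds each fixed $r$ with $g_r^*\ne0$. ∎

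## B Proof for Exponential Weights

Put $t_R=e^{\gamma R}=1/\lambda_R$. We use the centered profile
$$F_R=\frac12\sum_{r\le R}\big(y_r^2-1-a_r^2-2a_r\xi_r(w_*)\big)=Q_R-P_R,$$
where
$$P_R=\frac12\sum_{r\le R}a_r^2(1-\rho^{2r}),\qquad Q_R=\sum_{r\le R}\Big[\frac{\xi_r^2-1}2+a_r\big(\rho^r\xi_r-\xi_r(w_*)\big)\Big].$$

### B.1 Balanced times

In this subsection, $q$ and $R$ are integers that are at least $n^{1/3}/2$ and large in terms of $\Xi$. Call a time *$q$-balanced* if $\dot G\le\lambda_q(n+q)^{-4}$. It is then $q'$-balanced for all $q'\le q$. By (A.2), $G(t_{4q})\le(n+q)^2$, so
$$\mathrm{Leb}\{t\le t_{4q}:\ t\text{ is not }q\text{-balanced}\}\le(n+q)^6t_q.\tag{B.1}$$
At a $q$-balanced time, (A.3), Cauchy–Schwarz and $\sum_{r\le q}|\nabla y_r|^2\le(n+q)^3$ give
$$\sum_{r\le q}(y_r(w)-u_r)^2\le(n+q)^{-4},\qquad \Big|\nabla F_q(w)+\sum_{r>q}u_r\nabla y_r(w)\Big|\le2.\tag{B.2}$$

Let $\ell=\lceil7\gamma^{-1}\log(n+R)\rceil$. By (B.1) we can choose an $(R-\ell)$-balanced time $s_R\in[t_R,t_{R+1}]$. Put
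$$v_R=w(s_R),\qquad \epsilon_R=(1+nR^{-1-\alpha})\log^2R .$$
Bounding the terms with $r>R-\ell$ by (A.2) gives
$$|\nabla F_R(v_R)|\lesssim_\Xi\sqrt R\,\epsilon_R.\tag{B.3}$$
In the same way, $\sum_{r\le R}(y_r(v_R)-u_r(s_R))^2\lesssim_\Xi\epsilon_R$, and the terms of $G$ with $r>R$ total $O_\Xi(\epsilon_R)$ up to time $t_{R+2}$. Completing the square in $G$, we obtain for $t\in[s_R,s_{R+1}]$
$$F_R(w(t))-F_R(v_R)=G(t)-G(s_R)+\frac12\sum_{r\le R}\big(y_r(w(t))-u_r(t)\big)^2+O_\Xi(\epsilon_R).\tag{B.4}$$

### B.2 The rebound

Work in the $N$-metric with $N\ge\sqrt n$, and let $r\le3N$. All derivatives of positive order of the $r$-th summand of $Q_R$ have $L^p$ norms $O(1+|a_r|\sqrt{r/N})$. Its value has $L^p$ norm $O(1+|a_r|\min(1,\sqrt r\,\theta))$, because $\mathrm{Var}(\rho^r\xi_r-\xi_r(w_*))=1-\rho^{2r}$. Recall that $\sum_rra_r^2=nI_*$.

Fix a point $o$ with $\theta(o)\le\sqrt{N/n}$, and let $X$ be the $N$-distance to $o$. Apply Lemma D.2 to $\nabla Q_R$ on the balls of radii $2^i$ around $o$, and to the value $Q_R(o)$. This gives $Y\ge1$ with $\mathbb EY\le C$ such that, for all $R\le N$,
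$$|\nabla Q_R|+|\nabla^2Q_R|\le Y\sqrt N(1+X)^{1/2},\qquad |Q_R|\le Y\sqrt N(1+X)^{3/2}.\tag{B.5}$$

Let $N_0$ be the least power of two with $N_0\ge n^{2/3}$.

**Lemma B.1.** We have $\sup_{T_n\le t\le s_{N_0}}\theta(w(t))=O_{\mathbb P}(n^{-1/3})$ and $F_{N_0}(v_{N_0})\ge-O_{\mathbb P}(\sqrt{N_0})$.

*Proof.* Put $R_1=\lceil n^{1/3}\rceil$. Since $\alpha>1$, (A.2) gives, for some $c>0$ and all $t\le t_{R_1+1}$,
$$|e(t)|\lesssim_\Xi n^{-1/2}R_1^{1/2-c}+n^{-1}R_1^{3/2}\log n=o(n^{-1/3}).$$
Lemma A.1 now covers the times up to $s_{R_1}$.

For $R_1\le R\le N_0$ we have $\epsilon_R=o(\sqrt{N_0})$. Use (B.5) with $N=N_0$ and $o=w_*$. On $\{\theta\le1\}$ every term of $P_R$ increases with $\theta$, and
$$P_R\asymp\sqrt{N_0}\,X^2,\qquad |\nabla P_R|\gtrsim\sqrt{N_0}\,X.\tag{B.6}$$
If $\theta(v_R)\le1$, then (B.3), (B.5) and (B.6) give $X(v_R)\lesssim Y^2$. Hence $F_R(v_R)\ge-CY^4\sqrt{N_0}$. By (B.4), such a lower bound holds for $F_R(w(t))$ throughout $[s_R,s_{R+1}]$.

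On $\{\theta\le1\}$ we also have $F_R\le\sqrt{N_0}\,(Y(1+X)^{3/2}-cX^2)$. By continuity, $X(w(t))\lesssim Y^2$ on $[s_R,s_{R+1}]$. In particular $\theta(v_{R+1})\le1$ for large $n$, and we conclude by induction. ∎

*Proof of Theorem 2.2(a).* We use the original metric. Put $R=\lfloor R_n\rfloor$, so that $e^{\gamma R_n}\in[s_{R-1},s_{R+1}]$, and let $R'\in\{R-1,R\}$. By Lemma B.1, (B.3) and (B.5) with $N=R$, the quantity $X=\sqrt R\,\theta(v_{R'})$ satisfies
$$X\lesssim YR^{3/2}n^{-1}(1+X)^{1/2}.$$
Thus $X=o_{\mathbb P}(1)$. By dominated convergence, $\nabla^2P_{R'}=nI_*(\mathrm{Id}+o(1))$ on the cap $\{\theta\le R^{-1/2}\}$. On the same cap, $\nabla^2Q_{R'}=O_{\mathbb P}(R^{3/2})=o_{\mathbb P}(n)$. So (B.3) gives
$$nI_*\,\theta(v_{R'})=|\nabla Q_R(w_*)|+o_{\mathbb P}(R).$$

The function $F_{R'}$ is strongly concave on the cap. By (B.3) and (B.4), for $t\in[s_{R'},s_{R'+1}]$ the distance $x$ from $w(t)$ to $v_{R'}$ satisfies $nx^2\lesssim_\Xi\sqrt R\,\epsilon_Rx+\epsilon_R$ while $w$ remains in the cap. Hence $x\lesssim_\Xi n^{-1/2}\log^2n=o(R/n)$, and $w$ does remain in the cap.

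Finally, $\nabla Q_R(w_*)=\sum_{r\le R}y_r(w_*)\nabla\xi_r(w_*)$. Given the values $\xi_r(w_*)$, this vector is centered Gaussian with covariance
$$\sum_{r\le R}ry_r(w_*)^2\,\mathrm{Id}=\big(\tfrac12+o_{\mathbb P}(1)\big)R^2\,\mathrm{Id}.$$
Lemma A.2 finishes the proof. ∎

### B.3 The landscape at a fixed scale

Fix $\kappa\in(0,1/20]$ and $K\in[1,n^{1/6}]$. For a power of two $N\ge N_0$, put
$$L=KN/N_0\le N,\quad h=L^{\kappa/(500m)},\quad \mu=h^{-m},\quad \delta=\mu/h,\quad V_R=F_R/\sqrt N .$$
Sections B.3–B.5 use the $N$-metric. Let $B$ be the ball of radius $4L$ around $w_*$. Let $D\subset B$ be the ball of radius $L$ if $L\le\sqrt N$, and the whole sphere otherwise. A *$\delta$-chain* is a finite sequence of points with consecutive distances at most $\delta$.

**Proposition B.2.** There is a constant $b$ such that, with probability at least $1-C/L$, the following hold for all integers $R,R'\in[N/2,3N]$ and all integer intervals $I\subset[N/2,3N]$ with $|I|\ge N^{1/4}$.

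- **(L1)** On $B$ we have $V_R\le h$ and $|\nabla^jV_R|\le h$ for $2\le j\le2m$. Also $\|V_R-V_{R'}\|_{C^1(B)}\le h(|R-R'|/N)^{1/4}$. On $\partial D$ we have $V_R\le-L^{1/4}$.
- **(L2)** $\sum_{r\in I}\|y_r\|_{C^1(B)}^2\le h|I|$.
- **(L3)** If each of $\partial,\partial'$ is the identity or a unit directional derivative, then for all $v,v'$,
$$\Big|\sum_{r\in I}\big(\partial y_r(v)\,\partial'y_r(v')-\mathbb E\,\partial\xi_r(v)\,\partial'\xi_r(v')\big)\Big|\le N^{-1/10}|I|.$$
- **(L4)** Every $\delta$-chain in $\{v\in D:|\nabla V_R(v)|\le\mu\}$ has diameter less than $h$.
- **(L5)** The interval $I$ contains at least $|I|/(2b)$ disjoint blocks $\mathcal B$ of $b$ consecutive indices such that $|y_{\mathcal B}(v)-y_{\mathcal B}(v')|\ge\delta/h$ whenever $v,v'\in D$ are at distance at least $\delta$.

*Proof.* We may assume that $L$, and hence $N$, is large. Since $n\le N^{3/2}$, we have $|a_r|\lesssim N^{-1/4}$ for $r\ge N/4$.

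*(L1).* The squares of the moment bounds preceding (B.5) sum to $O(N+nL^2/N)=O(N)$ on $B$. Lemma D.2 with large $p$ and Markov's inequality give the first three bounds for $Q_R/\sqrt N$, with $h/2$ in place of $h$.

For the signal, $P_R\ge0$ and $|\nabla^jP_R|\lesssim n/N\le\sqrt N$ for $j\ge2$. Also $\|P_R-P_{R'}\|_{C^1}\lesssim|R-R'|/\sqrt N$. On $\partial D$,
$$P_R/\sqrt N\gtrsim nL^2N^{-3/2}\asymp K^{3/2}L^{1/2}.\tag{B.7}$$

*(L2).* By Lemma D.2, each summand has $L^p$ norm $O(h^{1/2})$ for every $p$. By independence, (L2) fails for a given $I$ with probability $O(|I|^{-p/2})$. There are $O(N^2)$ intervals.

*(L3).* The signal changes the mean of each product by $O(N^{-1/2})$. By Lemma D.2, the supremum of the centered sum has $L^p$ norm $O(N^{m/p-1/8}|I|)$. Take $p$ large.

*(L4).* Fix an integer $J$, and then a large $S=S(J)$. Consider points $x_1,\dots,x_J$ with mutual distances in $[S,2JS]$. For $r\in[N/4,N/2]$, Lemma D.1 shows that $(\xi_r(x_i),\nabla\xi_r(x_i))_{i\le J}$ has covariance at least $\mathrm{Id}/8$.

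Condition on these values $\xi_r(x_i)$ and on all fields with $r\notin[N/4,N/2]$. The vector $(\nabla V_R(x_i))_{i\le J}$ is then Gaussian, with covariance at least
$$\frac1{8N}\min_i\sum_{N/4\le r\le N/2}y_r(x_i)^2\cdot\mathrm{Id}.$$
This is at least $\mathrm{Id}/64$ except with probability $Je^{-cN}$. Therefore
$$\mathbb P\big(|\nabla V_R(x_i)|\le4\mu\text{ for all }i\big)\le C_J\,\mu^{mJ}.$$

Take a $1$-net of $D$. Around each net point, take $\delta$-nets of the spheres of radii $S,2S,\dots,JS$. Take also a grid of values of $R$ with spacing $\lfloor\delta^4N\rfloor$. A chain violating (L4) crosses all $J$ spheres around some net point. By (L1), there are then a grid value of $R$ and one net point on each sphere at which $|\nabla V_R|\le4\mu$. The probability of this is at most
$$C_JL^m\delta^{-4}\big(\mu^m\delta^{-(m-1)}\big)^J=C_JL^m\delta^{-4}h^{-J},$$
which is $O(1/L)$ for large $J$.

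*(L5).* Let $b$ be even. A block has the required property if two conditions hold. First, $|\nabla y_{\mathcal B}|\le h$ on $B$. Second, any two points of a $\delta h^{-2}$-net of $D$ at distance at least $\delta/2$ have images at least $3\delta/h$ apart.

The first condition fails with probability $o(1)$. For a fixed pair of net points, each odd coordinate of the difference has standard deviation $\gtrsim\delta$ by Lemma D.1. So the second condition fails with probability at most $C_b(Lh^2/\delta)^{2m}h^{-b/2}$, which is $o(1)$ for large $b$. Disjoint blocks are independent, and Hoeffding's inequality gives (L5). ∎

### B.4 Intervals of small dissipation

The arguments of Sections B.4 and B.5 are deterministic. We assume (L1)–(L5), that $L$ is large, and that $N$ is large in terms of $\Xi$. Put
$$k=\lfloor\mu h^{-2}\sqrt N\rfloor,\quad \eta=\mu\delta^2h^{-5},\quad \zeta=\eta^2h^{-2m-2},\quad W=3(h/\zeta)^4=3h^{32m+68}.$$
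Every power of $h$ below lies between $h^{-500m}$ and $h^{500m}=L^\kappa\le N^{1/20}$. In particular $k\ge N^{1/4}$.

In this subsection we fix $N\le R<2N$ and assume that $w(t)\in D$ for $s_{N/2}\le t\le s_{R+1}$. Call an interval $\mathcal T=[t',t'']\subset[s_R,s_{R+1}]$ *quiet* if $G(t'')-G(t')\le\eta\sqrt N$.

**Lemma B.3.** Let $\mathcal T$ be quiet, $7N/8\le q\le R$ and $|\mathcal T|\le t_{q+2}$. Define
$$\varphi(v)=N^{-1/2}\sum_{q<r\le R}u_r(t')\nabla y_r(v),\qquad \mathcal C=\{v\in D:|\nabla V_q(v)+\varphi(v)|\le\mu/4\}.$$
If $\sigma,\sigma'\in\mathcal T$ are $(q-2k)$-balanced, then $w(\sigma)$ and $w(\sigma')$ are joined by a $\delta$-chain in $\mathcal C$.

*Proof.* We first show that $w(t)\in\mathcal C$ at every $(q-4k)$-balanced time $t\in\mathcal T$. By (B.2), the norm of $\sqrt N(\nabla V_q+\varphi)$ at $w(t)$ is at most
$$2+\sum_{q-4k<r\le q}|u_r-y_r||\nabla y_r|+\sum_{q<r\le R}|u_r(t)-u_r(t')||\nabla y_r|+\sum_{r>R}|u_r||\nabla y_r| .$$
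In the first sum $r\ge3N/4$, so times before $s_{N/2}$ have weight at most $e^{-cN}$ in (A.1). By (L2), this sum is at most $8kh+1$. The other two sums are $O_\Xi(\log N)$, by (A.2) and $|\dot u_r|\lesssim_\Xi\lambda_r\sqrt{\log r}$. The total is at most $10kh\le\mu\sqrt N/4$.

Let $\mathcal C_1$ be the set of points joined to $w(\sigma)$ by a $\delta$-chain in $\mathcal C$, and suppose that $w(\sigma')\in\mathcal C_2=\mathcal C\setminus\mathcal C_1$. Take a block $\mathcal B\subset(q-3k,q-2k]$ from (L5). The sets $y_{\mathcal B}(\mathcal C_1)$ and $y_{\mathcal B}(\mathcal C_2)$ are at least $\delta'=\delta/h$ apart.

By (B.2), $u_{\mathcal B}$ is within $O(N^{-2})$ of the first set at time $\sigma$ and of the second at time $\sigma'$. It therefore travels a length of at least $\delta'/3$ while at distance at least $\delta'/3$ from $y_{\mathcal B}(\mathcal C)$. By (B.1), the times that are not $(q-4k)$-balanced account for at most $N^{11}e^{-\gamma k}$ of this length. At all times,
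$$\sum_{r\in\mathcal B}\lambda_r(y_r(w)-u_r)^2\ge e^{-\gamma b}\,|\dot u_{\mathcal B}|\,|y_{\mathcal B}(w)-u_{\mathcal B}| .$$
Integrating and summing over the blocks, (A.3) gives
$$G(t'')-G(t')\ge\frac k{2b}\,e^{-\gamma b}\,\frac{\delta'^2}{12}\gtrsim h\eta\sqrt N .$$
This contradicts quietness. ∎

**Lemma B.4.** If also $V_R(v_R)\ge-10W$, then $\mathrm{diam}\,w(\mathcal T)\le\Lambda:=W^3h^{3m+7}$ for every quiet $\mathcal T$.

*Proof.* Put $j=\lceil hW\sqrt N/k\rceil$, $q_i=R-ik$ and $I=(q_j,R]$. Then $|I|\asymp hW\sqrt N$ and $q_j\ge7N/8$. By (B.4), (L1) and (L3), on $[s_R,s_{R+1}]$ we have
$$|y_I(w)-u_I|^2\lesssim W\sqrt N\lesssim|I|/h,\qquad |u_I|^2\lesssim|I|.\tag{B.8}$$

*Step 1: very short intervals.* On an interval of length at most $t_{q_j+2}$, the vector $u_I$ changes by $O_\Xi(\sqrt{\log N})$. By (B.8), $y_I(w)$ changes by $O(\sqrt{|I|/h})$. By (L3) and Lemma D.1, $w$ moves by at most $1$.

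*Step 2: chains are short.* Let $q_j\le q\le R$, let $\varphi$ and $\mathcal C$ be as in Lemma B.3, and let $x\in\mathcal C$. Consider $p\le N^{1/10}$ points $x_i$ that are $1$-separated and within distance $N^{1/4}$ of $x$. Let $\partial_i$ be a unit directional derivative at $x_i$.

By (L3) and Lemma D.1, the Gram matrix of the vectors $\partial_iy_I(x_i)$ has absolute row sums $O(|I|)$. With (B.8), this gives
$$\sum_i|\varphi(x_i)|^2\lesssim|I|^2/N\lesssim(hW)^2 .$$
Hence the points within distance $N^{1/4}$ of $x$ at which $|\varphi|>\mu/2$ are covered by $p_0\lesssim(hW/\mu)^2$ unit balls.

One of the first $2p_0+1$ annuli of width $3h$ around $x$ avoids these balls. In this annulus, points of $\mathcal C$ satisfy $|\nabla V_q|\le\mu$, so by (L4) no $\delta$-chain in $\mathcal C$ crosses it. Every $\delta$-chain in $\mathcal C$ thus has diameter $O(W^2h^{2m+3})$.

*Step 3: chaining over time scales.* Let $i_0\le j$ be the largest index with $|\mathcal T|\le t_{q_{i_0}+2}$. If $i_0=j$, Step 1 applies. Otherwise $|\mathcal T|>t_{q_{i_0}-k}$, and by (B.1) we can fix a $(q_{i_0}-2k)$-balanced time $\sigma_{i_0}\in\mathcal T$.

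Given $t\in\mathcal T$, choose intervals $\mathcal T=\mathcal T_{i_0}\supset\dots\supset\mathcal T_j\ni t$ with $|\mathcal T_i|=t_{q_i+2}$ for $i>i_0$. For each $i>i_0$, choose a $(q_i-k)$-balanced time $\sigma_i\in\mathcal T_i$.

Both $\sigma_i$ and $\sigma_{i+1}$ are $(q_i-2k)$-balanced times of the quiet interval $\mathcal T_i$. By Lemma B.3 and Step 2, $w(\sigma_i)$ and $w(\sigma_{i+1})$ are $O(W^2h^{2m+3})$ apart. By Step 1, $w(\sigma_j)$ is within $1$ of $w(t)$. Since $j\lesssim Wh^{m+3}$, every $w(t)$ is within $O(W^3h^{3m+6})$ of $w(\sigma_{i_0})$. ∎

### B.5 Doubling the number of fitted degrees

**Proposition B.5.** Suppose that $w(t)\in D$ on $[s_{N/2},s_N]$.

(i) If $V_N(v_N)\ge-9W$ or $D$ is the whole sphere, then $w(t)\in D$ on $[s_N,s_{2N}]$, and $V_R(v_R)\ge V_N(v_N)-W$ for $N\le R\le2N$.

(ii) If $V_N(v_N)\ge-9W$, then $\mathrm{diam}\,w([s_N,s_{2N}])\le L^\kappa$.

*Proof.* Put $E_R=(G(s_{R+1})-G(s_R))/\sqrt N$, and call step $R$ a *jump* if $E_R>\eta$. We claim that if $w$ stays in $D$ up to time $s_{R'}$, where $N\le R'\le2N$, then
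$$V_{R'}(v_{R'})\ge V_N(v_N)-W+\frac12\sum_{\text{jumps }R\in[N,R')}E_R.\tag{B.9}$$

Cut $[N,R']$ into at most $W$ windows of length at most $(\zeta/h)^4N$. In one window, let $V$ be the function $V_R$ at its left end. By (L1), $\|V_R-V\|_{C^1(B)}\le\zeta$ throughout the window. Since $\epsilon_R\lesssim\log^2N$, (B.3) and (B.4) give
$$|\nabla V(v_R)|\le2\zeta,\qquad V(v_{R+1})-V(v_R)\ge E_R-3\zeta .$$

Consider a maximal run of quiet steps in the window. By Lemma B.3 with $q=R$, its points $v_R$ lie on one $\delta$-chain in $\{v\in D:|\nabla V|\le\mu\}$. By (L4), they are covered by $O(h^m)$ unit balls centered at points of the run. On these balls, all derivatives of $V$ of orders $1$ to $2m$ are $O(h)$.

By Theorem D.3, the values $V(v_R)$ in the run are covered by $M\lesssim h^m(h/\zeta)^{1/2}$ intervals of length $\zeta$. A sequence in these intervals whose downward steps are at most $3\zeta$ has net decrease at most $4M\zeta$. By the choice of $\zeta$, this is at most $\eta/4$.

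The number of runs in the window exceeds the number of jumps by at most one. So the net change of $V_R(v_R)$ over the window is at least
$$\sum_{\text{jumps}}(E_R-3\zeta-\eta/4)-\eta/4-\zeta\ \ge\ \frac12\sum_{\text{jumps}}E_R-1 .$$
Summing over the windows proves (B.9).

If $D$ is the whole sphere, (i) follows at once. If $V_N(v_N)\ge-9W$, then (B.9) and (B.4) give $V_{R'}(w(t))\ge-11W>-L^{1/4}$ on $[s_{R'},s_{R'+1}]$. By (L1), $w$ cannot reach $\partial D$ in this interval. Induction on $R'$ proves (i).

For (ii), (B.9) and (L1) give $\sum_{\text{jumps}}E_R\lesssim W$. Hence there are $O(W/\eta)$ jumps and runs. By Lemma B.4 and (L4), the path during a run has diameter at most $h+2\Lambda$. A jump can be cut into at most $2E_R/\eta$ quiet intervals. The total diameter is $O(W\Lambda/\eta)=O(h^{134m+286})$, which is at most $L^\kappa$. ∎

### B.6 Proof of Theorem 2.1

Fix $n$ and take $K=1$. By Borel–Cantelli, almost surely (L1)–(L5) hold for all large powers of two $N$. For large $N$ the set $D$ is the whole sphere. Put $x_N=-F_N(v_N)/\sqrt N$, and write $W_N$ for $W$. Proposition B.5(i) gives
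$$x_{2N}\le(x_N+W_N)/\sqrt2.\tag{B.10}$$
If $x_N>9W_N$, then $x_{2N}\le0.8x_N$. If $x_N\le9W_N$, then $x_{2N}\le9W_{2N}$. Hence $x_N\le9W_N$ for all large $N$.

By Proposition B.5(ii), $w([s_N,s_{2N}])$ has diameter at most $N^{\kappa-1/2}$ in the original metric. Summing over $N$ proves convergence at the stated rate.

For $N\le R<2N$ and $t\in[s_R,s_{R+1}]$, (B.4) and (L1) show that $F_R(w(t))$ and $\sum_{r\le R}(y_r(w)-u_r)^2$ are both $O(W\sqrt N)=o(R)$. With (A.2), this gives $n\|f_t\|_{L^2}^2=\sum_ru_r^2=(1+o(1))R$, which proves the claim on the risk. ∎

### B.7 Proof of Theorem 2.2(b) and (c)

*Part (b).* Take $\kappa=1/20$ and a large fixed $K$. With probability at least $1-C/K$, (L1)–(L5) hold for all $N\ge N_0$. By Lemma B.1, the hypotheses of Proposition B.5(ii) hold at $N_0$ with a probability that tends to one as $n\to\infty$ and then $K\to\infty$.

These hypotheses pass from $N$ to $2N$, by (B.10) and because the sets $D$ increase with $N$. In the original metric we obtain
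$$\mathrm{diam}\,w([s_{N_0},\infty))\le\sum_N(KN/N_0)^\kappa N^{-1/2}\lesssim K^\kappa N_0^{-1/2}.\tag{B.11}$$
Together with Lemmas B.1 and A.2, this gives the upper bound.

If the lower bound failed, then along a subsequence $\sup_{t\ge T_n}\Delta(w(t))\le\iota_nn^{-2/3}$ would hold with probability bounded below, for some $\iota_n\to0$ with $\iota_n\ge1/\log n$. This contradicts part (a) with $R_n=\iota_n^{1/4}n^{2/3}$.

*Part (c).* We move the place where the direction freezes by a change of measure of bounded cost.

Fix a large $K$ and a unit vector $\nu\perp w_*$. Put $\psi_r(v)=\sqrt r\,\langle\nu,v\rangle\rho(v)^{r-1}$, and let $I_0$ be the set of integers in $(K^{-2}N_0,2K^{-2}N_0]$. Define $\omega$ by $\omega\sum_{r\in I_0}\sqrt r=K^{1/2}N_0$. Let $\tilde{\mathbb P}$ be the law of the fields after the replacement
$$\xi_r\ \mapsto\ \xi_r+\omega\,\xi_r(w_*)\,\psi_r,\qquad r\in I_0 .$$

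In coordinates beginning with $w_*$ and $\nu$, this adds $\omega$ times one standard Gaussian coefficient of $\xi_r$ to another. Hence $\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)=\omega^2|I_0|/2=O_K(1)$. The entropy inequality then gives, for every event $\mathcal A$,
$$\tilde{\mathbb P}(\mathcal A)\log(1/\mathbb P(\mathcal A))\le C_K.\tag{B.12}$$
By (B.12) and Lemma A.2, it suffices to show that $\theta(w_\infty)\asymp K^{1/2}N_0^{-1/2}$ with $\tilde{\mathbb P}$-probability at least $1/2$, with constants independent of $K$.

Work in the $N_0$-metric. The bounds (A.2) survive the replacement, since $\omega\to0$. For $R\ge N_0/2$ the new profile is
$$\tilde F_R=Q_R-P_R+\Psi+\Psi',\qquad \Psi=\omega\sum_{r\in I_0}\rho^r\psi_r,$$
where
$$\Psi'=\sum_{r\in I_0}\Big[\omega\big(\xi_r(w_*)y_r-\rho^r\big)\psi_r+\tfrac12\omega^2\xi_r(w_*)^2\psi_r^2\Big].$$
By Lemma D.2, $\|\Psi'\|_{C^{2m}}\le N_0^{1/4}$ with probability tending to one. By the definition of $\omega$ and Lemma D.1,
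$$\nabla\Psi(w_*)=\sqrt{KN_0}\,\nu,\qquad |\Psi|\le K^{1/2}N_0\sin\theta,\qquad |\nabla^j\Psi|\lesssim K^{3/2-j}\sqrt{N_0}.$$

On a small fixed cap around $w_*$, the Hessian of $P_{N_0/2}$ has all eigenvalues $\asymp\sqrt{N_0}$. For large $K$, so does that of $P_{N_0/2}-\Psi$. This function is even, and $P_{N_0/2}\gtrsim n\sin^2\theta$. It therefore attains its global minimum $-F_*\le0$ at a point $o$ whose distance from $w_*$ is $\asymp K^{1/2}$. On the cap, $P_{N_0/2}-\Psi+F_*$ satisfies (B.6), with $X$ the distance to $o$.

By part (b) and (B.12), the flow stays in this cap after time $T_n$ with $\tilde{\mathbb P}$-probability tending to one. For $N_0/2\le R\le N_0$ we have $\|P_R-P_{N_0/2}\|_{C^1}\lesssim nN_0^{-\alpha}=o(\sqrt{N_0})$. So the proof of Lemma B.1, with center $o$, gives
$$X(w(t))\lesssim Y^2\ \text{ on }[s_{N_0/2},s_{N_0}],\qquad \tilde F_{N_0}(v_{N_0})-F_*\ge-CY^4\sqrt{N_0}.$$
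Here the constants and $\mathbb EY$ are bounded independently of $K$.

Proposition B.2 remains valid for $V_R=(\tilde F_R-F_*)/\sqrt N$, on the event where $\Psi'$ is bounded as above. For (L1), use $\Psi-P_R-F_*\le0$ and the derivative bounds on $\Psi$. On $\partial D$ we have $|\Psi|/\sqrt N\le K^{3/2}$, which is dominated by (B.7). Given (L1), the proofs of (L2)–(L5) use only the randomness of the unchanged fields with $r\ge N/4$.

Sections B.4 and B.5 are unaffected by subtracting $F_*$, so (B.11) holds again. For large $K$ and then large $n$, with $\tilde{\mathbb P}$-probability at least $1/2$, the limit $w_\infty$ is within $N_0$-distance $K^{1/4}$ of $o$. This proves the claim. ∎

## C Proof for Polynomial Weights

Put $R=R(t)=(1+t)^{1/\gamma}$ and $x=x(t)=R/\sqrt n$. For $N=1,2,4,\dots$, let $I_N=\{r:N\le r+1<2N\}$ and $\bar c_N=\max_{r\in I_N}c_r$. Then $\int_0^t\bar c_N\lesssim\min(1,(R/N)^\gamma)$.

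### C.1 Bounding the perturbation terms

Let $U=\{\theta\le n^{-1/4}\}$, and define
$$\Gamma_{N,\tau}(v,v')=\sum_{r\in I_N}c_r(\tau)\big(\xi_r(v)\xi_r(v')-\langle v,v'\rangle^r\big),\qquad Z(t)=\sum_N\sqrt N\int_0^t\|\Gamma_{N,\tau}\|_{C^1(U\times U)}\,d\tau,$$
with each norm taken in the $N$-metric. Lemma D.2 gives
$$\mathbb EZ(t)\lesssim\sum_NN(1+N/\sqrt n)^{1/16}\min(1,(R/N)^\gamma)\lesssim R(1+x)^{1/16}.$$
Since $Z$ increases, it suffices to control it at the times where $x=2^i$. This gives a tight $Y\ge1$ satisfying the first of the following bounds, for all $t$, $N$ and $v$:
$$Z(t)\le Y\sqrt n(1+x)^{9/8},\qquad |\xi_{I_N}(v)|^2\le YN,\qquad \sum_r|a_r|\,\|\xi_r\|_\infty\le Y\sqrt n.\tag{C.1}$$
After enlarging $Y$, the second follows from Lemma D.2, and the third from Lemma D.1 and $\alpha>1$. Lemma D.2 also shows that, with probability tending to one, $|\xi_{I_N}|^2=(1+o(1))N$ uniformly in $v$ and in $N\ge n^{1/4}$.

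Now consider the terms of $e(t)$ that are linear in the noise. Apply Lemma D.2 on the whole sphere and integrate over the time lag. The supremum over $t$ of the contribution of $I_N$ then has mean $O(n^{-1/2}N^{(1-\alpha)/2+m/p})$. This is summable for large $p$, so we may assume that these terms never exceed $Y/\sqrt n$.

The quadratic terms coming from times $s\le T_n$ are $O_\Xi(T_n/n)$. By Lemma A.1, $\theta\lesssim Y/\sqrt n$ on $[T_n/2,T_n]$. As long as $w$ then stays in $U$,
$$\dot w=A\,\Pi_ww_*+\frac1n\int_{T_n/2}^t\sum_rr\,c_r(t-s)\langle w(t),w(s)\rangle^{r-1}\,\Pi_{w(t)}w(s)\,ds+O\Big(\frac{Y(1+x)^{9/8}}{\sqrt n}\Big).\tag{C.2}$$

### C.2 Proof of Theorem 2.4

By tightness we may assume that $Y$ and $\Xi$ are bounded by a constant. Take $K$ large in terms of this constant, and then $n$ large. Define the nondecreasing barrier
$$\bar\theta(t)=\frac{K^2}{\sqrt n}\Big(2-\min\big(1,\sqrt{K/x(t)}\big)\Big).$$
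By Lemma A.2, it suffices to show that $\theta(w(t))<\bar\theta(t)$ for all $t\ge T_n$.

Suppose that $t>T_n$ is the first time of equality. Then $\dot\theta(t)\ge0$. For $s\in[T_n/2,t]$, the outward radial component of $\Pi_{w(t)}w(s)$ is at most
$$-\sin\big(\theta(w(t))-\theta(w(s))\big)\le0 .$$
If $x\le2K$, then (C.2) gives $\sqrt n\,\dot\theta\le-cK^2+CYK^{9/8}<0$, a contradiction. So assume $x>2K$. We use the growth of $G$ to bound the memory term from below.

*Step 1: the signal has been fitted.* Let $R(t_0)=\sqrt n$, so that $t_0\le t/2$. Put $\bar\rho_r=\int_0^{t_0}c_r(t_0-s)\rho(w(s))^r\,ds$. The noise-free part of $G(t_0)$ is
$$\frac12\sum_ra_r^2\big(\rho^{2r}-(\rho^r-\bar\rho_r)^2\big).$$
Both $\rho^r$ and $\bar\rho_r$ lie in $[0,1]$ and are within $rK^4/n+e^{-\lambda_rt_0/2}$ of $1$. Since $e^{-\lambda_rt_0/2}\lesssim(1+r)/\sqrt n$, this part is at least $\frac12\sum_ra_r^2-C\sqrt n$.

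By (C.1), the terms linear in the noise are $O(Y\sqrt n)$. By Cauchy–Schwarz in each block, the quadratic terms are at most a constant times
$$Y\sum_NN\min\big(1,(\sqrt n/N)^\gamma\big)\lesssim Y\sqrt n .$$
Thus $G(t/2)\ge G(t_0)\ge\frac12\sum_ra_r^2-CY\sqrt n$.

*Step 2: unfitted degrees always dissipate.* Let $N$ be the least power of two with $N\ge4R$. Uniformly on the sphere, $|y_{I_N}|=(1+o(1))\sqrt N$. Up to time $t$, (A.1) gives $|u_{I_N}|\le4^{-\gamma}\sup|y_{I_N}|$. By (A.3), $\dot G\ge(2N)^{-\gamma}N/4$ on $[t/2,t]$. Hence, for a constant $c_1>0$,
$$G(t)\ge\frac12\sum_ra_r^2+c_1R-CY\sqrt n.\tag{C.3}$$

*Step 3: the direction overlaps its past.* Let $N_1\in(c_1R/16,c_1R/8]$ be a power of two. The blocks with $N<N_1$ contribute to $G(t)$ at most
$$\frac12\sum_{r+1<N_1}y_r^2\le\frac12\sum_ra_r^2+N_1+CY\sqrt n .$$
The remaining blocks contribute at most
$$\sum_{r+1\ge N_1}u_ry_r\le\Theta+CY\sqrt n+\frac{Z(t)}{\sqrt{N_1}},\qquad \Theta=\int_{T_n/2}^t\sum_{r+1\ge N_1}c_r(t-s)\langle w(t),w(s)\rangle^r\,ds .$$
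Here $Z(t)/\sqrt{N_1}=o(R)$ and $R>2K\sqrt n$. Comparison with (C.3) gives $\Theta\ge c_1R/2$.

The times $s\ge(1-c_2)t$ contribute at most $c_2t\sum_{r+1\ge N_1}\lambda_r\lesssim c_2R$ to $\Theta$. For a small constant $c_2$, the earlier times therefore contribute at least $c_1R/4$. For those times,
$$\theta(w(t))-\theta(w(s))\ge\bar\theta(t)-\bar\theta((1-c_2)t)\gtrsim K^{5/2}(nx)^{-1/2}.$$
In $\Theta$ we have $r\gtrsim R$ and $0<\langle w(t),w(s)\rangle\le1$. Substituting in (C.2) gives
$$\sqrt n\,\dot\theta\le-cK^{5/2}x^{3/2}+CYx^{9/8}<0,$$
which is again a contradiction. ∎

## D Auxiliary Results

**Lemma D.1.** In the $N$-metric, for $r\le4N$, the derivatives of order $j$ of $\langle v,v'\rangle^r$ are $O((r/N)^{j/2})$. So are the $L^p$ norms of $\nabla^j\xi_r(v)$. The vector $(\xi_r(v),\nabla\xi_r(v))$ has covariance $\mathrm{diag}(1,\frac rN\mathrm{Id})$.

Let $N$ be large, let $r\in[N/4,4N]$, and let $v,v'$ be at distance $x$. If $x\le\sqrt N$, the cross-covariances of these vectors at $v$ and $v'$ are $O(e^{-x^2/10})$. If $r$ is odd, then $\mathbb E(\xi_r(v)-\xi_r(v'))^2\gtrsim\min(1,x^2)$ for all $x$.

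Finally, the variable $\Xi$ of Appendix A is almost surely finite.

*Proof.* Put $c=\langle v,v'\rangle$ and use the original metric. First derivatives of $c$ are $O(\sqrt{1-c^2})$, and higher ones are bounded. By the chain rule, a derivative of order $j\ge1$ of $c^r$ is a sum of terms
$$O\big(r^i|c|^{r-i}(1-c^2)^{(2i-j)_+/2}\big),\qquad 1\le i\le\min(j,r).$$
Each is $O(r^{j/2})$. The covariance decay follows from the same expression and $\cos\phi\le e^{-\phi^2/2}$ for $\phi\le1$. For odd $r$, the function $1-\cos^r\phi$ increases on $[0,\pi]$, which gives the lower bound.

By Sobolev embedding and Gaussian concentration, the $C^2$ norm of $\xi_r$ on a unit ball of the $(1+r)$-metric has uniformly sub-Gaussian tails. A union bound over $O((1+r)^{m/2})$ balls and over $r$ gives $\Xi<\infty$. ∎

**Lemma D.2.** Let $U$ be a union of $M$ unit balls of the $N$-metric, in the sphere or in its square. Let $X_1,\dots,X_q$ be independent centered smooth fields. Suppose that at each point of $U$, the derivatives of $X_i$ of each order $j\ge0$ have $L^p$ norms at most $C_{j,p}\sigma_i$. Then, for every $j$ and all large $p$,
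$$\Big\|\max_{l\le q}\big\|\textstyle\sum_{i\le l}X_i\big\|_{C^j(U)}\Big\|_{L^p}\lesssim M^{1/p}\Big(\sum_i\sigma_i^2\Big)^{1/2}.$$
If $\sigma_i\lesssim1$ and $q\le3N$, then also
$$\Big\|\max_{l<l'}\Big(\frac N{l'-l}\Big)^{1/4}\big\|\textstyle\sum_{l<i\le l'}X_i\big\|_{C^j(U)}\Big\|_{L^p}\lesssim M^{1/p}\sqrt N .$$

*Proof.* The Marcinkiewicz–Zygmund inequality bounds each derivative of a sum at each point. Apply Sobolev embedding on each unit ball, where the constants are uniform in $N$, and add the $p$-th powers. Doob's inequality gives the first maximum. Kolmogorov's dyadic chaining in $l$ gives the second. ∎

**Theorem D.3 (Yomdin [9]).** Let $f$ be a $C^{2m}$ function on the unit ball of $\mathbb R^m$ whose derivatives of order $2m$ are bounded by $A$. For $0<\zeta\le A$, the set $f(\{|\nabla f|\le\zeta\})$ can be covered by $C_m(A/\zeta)^{1/2}$ intervals of length $\zeta$.
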